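\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\def\erre{\mathbb{R}}
\def\PP{\mathcal{P}}
\def\FF{\mathcal{F}}
\def\EE{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\dd{\,{\rm d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spt}{spt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{On Transportation Plans that are Nearly Optimal\\ for Every Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a probability measure $\mu$ universal if it can be transported onto any other measure by a single plan that is optimal, up to a fixed factor, for all convex costs at once, and hence for all Wasserstein distances from $W_1$ to $W_\infty$. We characterize the universal measures on every compact metric space. As applications, we show that product measures with the Hamming distance, uniform measures on grids and symmetric groups, and volume measures with non-negative Ricci curvature are universal with an absolute constant. For a doubling measure on a geodesic space, we prove that the product with an interval is universal if and only if the measure satisfies the $1$-Poincar\'e inequality.
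\end{abstract}

\noindent AMS: 49Q22, 46E36, 46B70, 05C21.

\section{Introduction}

In the Optimal Transport problem, the best way to move a measure $\mu$ onto a measure $\nu$ depends on how displacements are charged. A plan that is good for $W_1$ may send a little mass very far, and a plan that is good for $W_\infty$ may move a lot of mass that could have stayed in place. On the real line there is no such conflict: the monotone plan is optimal for every convex non-decreasing function of the distance \cite[Chapter 2]{San}.

Away from the line, much work has gone into comparing different exponents. Bouchitt\'e, Jimenez, and Mahadevan \cite{BJM} bounded $W_\infty$ by a power of $W_p$ when $\mu$ has a density bounded from below. Jylh\"a and Rajala \cite{JR} found all the measures on a metric space for which a bound of this kind holds. For discrete measures, Auricchio and Veneroni \cite{AV} proved that some $W_p$-optimal plan moves no mass farther than $\alpha^{-1/p}W_p$, where $\alpha$ is the least non-zero value of $|\mu(A)-\nu(B)|$. This factor grows with the number of atoms. For random matchings in dimension at least three, Goldman, Koch, and Trevisan \cite{GKT} recently estimated all the moments of the optimal displacement, up to logarithms. None of these works gives one plan that is good for all exponents with a uniform constant.

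In this paper, we determine when such a plan exists. We say that $\mu$ is \emph{universal} if there is $C$ such that, for every $\nu$, some plan $\pi$ between $\mu$ and $\nu$ satisfies
\[
\int \Phi(d/C)\dd\pi\le\min_{\gamma\in\Pi(\mu,\nu)}\int\Phi(d)\dd\gamma
\qquad\text{for all convex non-decreasing }\Phi .
\]
We prove three results.
\begin{itemize}
\item On any compact metric space, $\mu$ is universal as soon as the two exponents $1$ and $\infty$ can be reconciled for the targets $\mu/2\le\nu\le2\mu$. This is in turn equivalent to a Lipschitz approximation property of $\mu$ (Theorem \ref{thm:structure}).
\item A large class of discrete measures is universal with an absolute constant, so that the dependence on $\alpha$ and on the dimension disappears. The same holds under non-negative Ricci curvature. Doubling measures with a Poincar\'e inequality are universal as well (Theorem \ref{thm:classes}).
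\item For a doubling measure on a geodesic space, the Poincar\'e inequality is equivalent to the universality of the product with an interval (Theorem \ref{thm:converse}).
\end{itemize}
For universal $\mu$ it follows that $W_p$ is an interpolation distance between $W_1$ and $W_\infty$. For instance, $W_2^2\le C^2W_1W_\infty$, an inequality that fails for general measures (Corollary \ref{cor:interp} and Example \ref{ex:circle}).

The linear model for these results is the interpolation of Sobolev spaces between $W^{1,1}$ and $W^{1,\infty}$. It is due to DeVore and Scherer \cite{DS} in $\erre^n$, see also \cite{Bou}, and to Badr \cite{Badr} under doubling and Poincar\'e assumptions. The link between $W_\infty$ and bounded vector fields appears in \cite{ST}. The obstacle to using the linear theory is that plans cannot be added or subtracted, and that a flow can be turned into a plan only where there is mass to carry it. We remove this obstacle in Lemma \ref{lm:correction}, by a random switching argument that uses no geometry.

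\section{Basic Notions on Universal Plans}

In this section we fix the notation, following \cite{Vil}, and we examine what can be said with no assumption on $\mu$.

Throughout, $(X,d)$ is a compact metric space with at least two points. We denote by $\PP(X)$ its Borel probability measures, by $\Pi(\mu,\nu)$ the plans between $\mu$ and $\nu$, and by $\|\cdot\|$ the total variation norm. For $1\le p\le\infty$ and $t\ge0$ we set
\begin{align*}
|\pi|_p&:=\|d\|_{L^p(\pi)}, & W_p(\mu,\nu)&:=\min_{\pi\in\Pi(\mu,\nu)}|\pi|_p,\\
e_\pi(t)&:=\int(d-t)_+\dd\pi, & K(t)=K_{\mu,\nu}(t)&:=\min_{\pi\in\Pi(\mu,\nu)}e_\pi(t).
\end{align*}
The minima exist by compactness. The function $K$ is continuous and non-increasing, and it vanishes exactly for $t\ge W_\infty(\mu,\nu)$. We often glue plans along a common marginal \cite[Chapter 1]{Vil}.

\begin{definition}
Let $C\ge1$. A plan $\pi\in\Pi(\mu,\nu)$ is \emph{$C$-universal} if
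\[
\int\Phi(d/C)\dd\pi\le\int\Phi(d)\dd\gamma
\]
for every $\gamma\in\Pi(\mu,\nu)$ and every convex non-decreasing $\Phi:[0,\infty)\to[0,\infty)$. The measure $\mu$ is \emph{$C$-universal} if such a plan exists for every $\nu\in\PP(X)$. It is \emph{universal} if this holds for some $C$.
\end{definition}

Taking $\Phi(s)=s^p$ and then letting $p\to\infty$, we see that a $C$-universal plan satisfies $|\pi|_p\le CW_p(\mu,\nu)$ for all $p\in[1,\infty]$.

\begin{lemma}\label{lm:tails}
Let $\mu,\nu\in\PP(X)$.
\begin{enumerate}
\item A plan $\pi\in\Pi(\mu,\nu)$ is $C$-universal if and only if $e_\pi(Ct)\le CK(t)$ for all $t\ge0$.
\item For every $t\ge0$ there is $\nu_t\in\PP(X)$ with $W_\infty(\mu,\nu_t)\le2t$ and $W_1(\nu_t,\nu)\le2K(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality in the first statement is the definition for $\Phi(s)=(s-t)_+$. Every admissible $\Phi$ has the form $\Phi(0)+\int(s-t)_+\,m({\rm d}t)$ for a non-negative measure $m$ on $[0,\infty)$, so these costs suffice.

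For the second statement, let $(\xi,\eta)$ be a random pair whose law attains $K(t)$. Let $\nu_t$ be the law of the point that equals $\eta$ if $d(\xi,\eta)\le2t$, and $\xi$ otherwise. The bounds follow because $s\le2(s-t)$ for $s>2t$.
\end{proof}

\begin{remark}\label{rmk:inv}
If $d/a\le d'\le bd$, a $C$-universal plan for $d$ is $abC$-universal for $d'$.

The target may also live in a larger polish space $Z\supset X$. Let $P:Z\to X$ be a Borel nearest point map. For $x\in X$ we have $d(x,Py)\le2d(x,y)$ and $d(Py,y)\le d(x,y)$. By the convexity of $\Phi$, a $C$-universal plan between $\mu$ and $P_\#\nu$, glued with $(P,Id)_\#\nu$, is $(2C+1)$-universal.
\end{remark}

For finitely supported measures, let $\alpha$ be the least non-zero value of $|\mu(A)-\nu(B)|$ over $A,B\subset X$.

\begin{theorem}[Corollaries 1 and 2, \cite{AV}]\label{thm:AV}
For any two finitely supported probability measures and any non-negative cost, there is an optimal plan all of whose atoms have mass at least $\alpha$.
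\end{theorem}

This yields a $C$-universal plan with $C=2/\sqrt\alpha$. If $W_1\ge\sqrt\alpha\,W_\infty$, any $W_\infty$-optimal plan works, by Jensen's inequality. Otherwise, take the plan $\pi$ of Theorem \ref{thm:AV} for the cost $d$. It satisfies $|\pi|_\infty\le W_1/\alpha\le CW_\infty/2$, so $e_\pi(Ct)=0$ for $t\ge W_\infty/2$. For smaller $t$, Theorem \ref{thm:AV} with the cost $(d-t)_+$ gives
\[
CK(t)\ge C\alpha W_\infty/2\ge W_1\ge e_\pi(Ct).
\]
Without information on the geometry, the order $\alpha^{-1/2}$ cannot be improved.

\begin{example}\label{ex:circle}
Let $L\ge2$ be an integer and $n=L^2$. On a circle of length $n+L$, place consecutive points $x_0,\dots,x_n$ at unit spacing. Let $\mu$ be uniform on $x_0,\dots,x_{n-1}$ and $\nu$ uniform on $x_1,\dots,x_n$. Then
\[
\alpha=1/n,\qquad W_\infty=1,\qquad W_1=1/L.
\]
If $|\pi|_\infty<L$, then $d(x_i,x_j)=|i-j|$ on the support of $\pi$, so $|\pi|_1\ge\int(j-i)\dd\pi=1$. Hence no plan is $C$-universal with $C<L=\alpha^{-1/2}$. Moreover, $j-i\le d(x_i,x_j)^2$ for all $i,j$, so that $W_2^2\ge1=L\,W_1W_\infty$.
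\end{example}

\section{Structure of Universal Measures}

We now characterize universality through two functionals that involve only $\mu$ and the distance.

\begin{definition}
For $t>0$, let $\FF_t$ be the set of non-negative measures on $X\times X$ that are concentrated on $\{d\le t\}$ and have both marginals at most $\mu$. For $f\in C(X)$, define
\begin{align*}
V_t(f)&:=\max_{\kappa\in\FF_t}\int\big(f(y)-f(x)\big)\dd\kappa(x,y),\\
D_t(f)&:=\max_{\kappa\in\FF_t}\int\big(f(y)-f(x)-d(x,y)\big)\dd\kappa(x,y).
\end{align*}
\end{definition}

The quantities $V_t(f)/t$ and $D_t(f)/t$ play the roles of $\int|\nabla f|\dd\mu$ and $\int(|\nabla f|-1)_+\dd\mu$ at scale $t$. The set $\FF_t$ is convex and weakly compact. It is stable under restriction and under the exchange of $x$ and $y$. Therefore, for $\kappa\in\FF_t$,
\begin{equation}\label{eq:basic}
\begin{gathered}
\int\big(f(y)-f(x)-d\big)_+\dd\kappa\le D_t(f),\qquad
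\int\big(|f(y)-f(x)|-d\big)_+\dd\kappa\le2D_t(f),\\
\int|f(y)-f(x)|\dd\kappa\le2V_t(f).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:structure}
Let $X$ be a compact metric space and $\mu\in\PP(X)$. The following conditions are equivalent, and the constants $C,C',A,R\ge1$ depend only on each other.
\begin{enumerate}
\item[(i)] The measure $\mu$ is $C$-universal.
\item[(ii)] For every $\nu\in\PP(X)$ with $\mu/2\le\nu\le2\mu$, there is $\pi\in\Pi(\mu,\nu)$ with
\[
|\pi|_1\le C'W_1(\mu,\nu)\quad\text{and}\quad|\pi|_\infty\le C'W_\infty(\mu,\nu).
\]
\item[(iii)] For every $t>0$ and $f\in C(X)$, there is an $A$-Lipschitz function $g$ with
\[
V_t(f-g)\le A\,D_{At}(f).
\]
\item[(iv)] For every $t>0$ and $\nu\in\PP(X)$ with $\mu/2\le\nu\le2\mu$ and $W_\infty(\mu,\nu)\le t$, there is $\pi\in\Pi(\mu,\nu)$ with
\[
|\pi|_1\le R\big(W_1(\mu,\nu)+t\|\mu-\nu\|\big)\quad\text{and}\quad|\pi|_\infty\le Rt.
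\]
\end{enumerate}
\end{theorem}

We need two lemmas. The first one produces a flow by duality and converts it into a plan, by a discrete version of the Dacorogna--Moser construction \cite{DM}.

\begin{lemma}\label{lm:flow}
Let $\nu\in\PP(X)$ satisfy $\nu\ge\mu/2$, and let $t,M>0$ and $\varepsilon\ge0$. Assume that
\[
\int f\dd(\nu-\mu)\le\varepsilon+MD_t(f)\qquad\text{for all }f\in C(X).
\]
Then there is $\pi\in\Pi(\mu,\nu)$ with $|\pi|_1\le\varepsilon$ and $|\pi|_\infty\le\lceil2M\rceil t$.
\end{lemma}

\begin{proof}
By the minimax theorem \cite{Sion},
\[
\min_{\kappa\in M\FF_t}\ \sup_{f\in C(X)}\Big[\int f\dd(\nu-\mu)-\int\big(f(y)-f(x)-d\big)\dd\kappa\Big]\le\varepsilon .
\]
Let $\kappa$ be a minimizer, with marginals $\kappa_0,\kappa_1$. Since the supremum is finite, we have $\kappa_1-\kappa_0=\nu-\mu$, and then $\int d\dd\kappa\le\varepsilon$.

Set $N=\lceil2M\rceil$ and $\mu_j=\mu+\frac jN(\nu-\mu)$ for $0\le j\le N$. Since $\mu_j\ge\mu/2\ge\kappa_0/N$, the measure
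\[
\kappa/N+(Id,Id)_\#(\mu_j-\kappa_0/N),\qquad 0\le j<N,
\]
is a plan between $\mu_j$ and $\mu_{j+1}$. Its displacement is at most $t$ and has mean at most $\varepsilon/N$. Gluing these $N$ plans gives $\pi$.
\end{proof}

The second lemma is the main step. It adapts a plan to a new target, at a price proportional to the $W_1$ distance between the targets. Both targets may be singular with respect to $\mu$.

\begin{lemma}\label{lm:correction}
Assume (iv) and set $Q=13R+5$. Let $t>0$, let $\pi\in\Pi(\mu,\nu)$ satisfy $|\pi|_\infty\le t$, and let $W_\infty(\mu,\nu')\le t$. Then there is $\pi'\in\Pi(\mu,\nu')$ such that
\[
|\pi'|_\infty\le Qt\qquad\text{and}\qquad e_{\pi'}(s)\le e_\pi(s)+Q\,W_1(\nu,\nu')\quad\text{for all }s\ge0.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=W_1(\nu,\nu')$. By gluing, we find random points $\xi,\eta,\eta',\zeta$ with laws $\mu,\nu,\nu',\mu$ such that $(\xi,\eta)$ has law $\pi$ and
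\[
\EE\,d(\eta,\eta')=\varepsilon,\qquad d(\zeta,\eta')\le t .
\]
The target $\eta'$ has two possible suppliers, $\xi$ and $\zeta$. We will use $\zeta$ on the event $F=\{d(\eta,\eta')>t\}$, which has probability at most $\varepsilon/t$. Doing only this could leave a region of $X$ with no supplier at all, so we also switch on a second event.

Let $a:X\to[0,1]$ be a Borel version of $\Prob(F\mid\xi=x)$, and let $U$ be uniform on $[0,1]$ and independent of the four points. Define
\[
S=F\cup\{U\le a(\zeta)/2\},\qquad
\tilde\xi=\begin{cases}\zeta&\text{on }S,\\ \xi&\text{on }S^c,\end{cases}
\]
and let $\tilde\mu$ be the law of $\tilde\xi$. Clearly $\tilde\mu\le2\mu$. For every Borel set $Z$,
\begin{align*}
\tilde\mu(Z)&\ge\Prob\big(\zeta\in Z,\ U\le a(\zeta)/2\big)+\Prob\big(\xi\in Z,\ F^c,\ U>1/2\big)\\
&=\int_Z\frac a2\dd\mu+\int_Z\frac{1-a}2\dd\mu=\frac{\mu(Z)}2 .
\end{align*}

Since $\zeta$ and $\xi$ have the same law, $\EE\,a(\zeta)=\Prob(F)$, and so $\Prob(S)\le3\varepsilon/(2t)$. From $d(\xi,\zeta)\le2t+d(\eta,\eta')$ we obtain
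\[
\EE\,d(\xi,\tilde\xi)\le2t\,\Prob(S)+\varepsilon\le4\varepsilon,\qquad d(\zeta,\tilde\xi)\le3t .
\]
Hence
\[
W_1(\mu,\tilde\mu)\le4\varepsilon,\qquad W_\infty(\mu,\tilde\mu)\le3t,\qquad\|\mu-\tilde\mu\|\le2\Prob(S)\le3\varepsilon/t .
\]
We apply (iv) to $\tilde\mu$ at scale $3t$ and glue once more. This gives a random point $\xi'$ with law $\mu$ such that $d(\xi',\tilde\xi)\le3Rt$ and $\EE\,d(\xi',\tilde\xi)\le13R\varepsilon$.

Let $\pi'$ be the law of $(\xi',\eta')$. We have $d(\tilde\xi,\eta')\le2t$ both on $S$ and on $S^c$, so $|\pi'|_\infty\le(3R+2)t$. Finally,
\[
d(\xi',\eta')\le d(\xi,\eta)+\big[d(\xi',\tilde\xi)+d(\tilde\xi,\xi)+d(\eta,\eta')\big],
\]
and the bracket has mean at most $Q\varepsilon$. This gives the bound on $e_{\pi'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
The implication (i)$\Rightarrow$(ii) holds with $C'=C$.

(ii)$\Rightarrow$(iii). Fix $t$ and $f$. Given $\kappa\in\FF_t$ with marginals $\kappa_0,\kappa_1$, let $\nu=\mu+(\kappa_1-\kappa_0)/2$. Then $\mu/2\le\nu\le2\mu$, and the plan $\kappa/2+(Id,Id)_\#(\mu-\kappa_0/2)$ shows that $W_\infty(\mu,\nu)\le t$. The plan $\pi$ given by (ii) satisfies $\pi/2\in\FF_{C't}$, so
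\[
\int f\dd(\nu-\mu)\le2D_{C't}(f)+C'W_1(\mu,\nu).
\]
By Kantorovich--Rubinstein duality, the last term equals $\int g\dd(\nu-\mu)$ for some $C'$-Lipschitz $g$. Therefore
\[
\int\big((f-g)(y)-(f-g)(x)\big)\dd\kappa=2\int(f-g)\dd(\nu-\mu)\le4D_{C't}(f).
\]
The $C'$-Lipschitz functions vanishing at a fixed point form a compact convex set. By the minimax theorem, one $g$ works for all $\kappa\in\FF_t$. This is (iii) with $A=\max\{C',4\}$.

(iii)$\Rightarrow$(iv). Take $\gamma\in\Pi(\mu,\nu)$ with $|\gamma|_\infty\le t$. Since $\gamma/2\in\FF_t$, every $f\in C(X)$ satisfies
\[
\int f\dd(\nu-\mu)\le\int g\dd(\nu-\mu)+2V_t(f-g)\le AW_1(\mu,\nu)+2AD_{At}(f).
\]
Lemma \ref{lm:flow} gives (iv) with $R=5A^2$.

(iv)$\Rightarrow$(i). Let $\nu\ne\mu$, and let $Q$ be as in Lemma \ref{lm:correction}. We choose scales as in the proof of the $K$-divisibility theorem \cite{BK}. Set $t_0=0$ and, as long as $K(t_k)>0$,
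\[
t_{k+1}=\min\{t\ge Qt_k:\ K(t)\le K(t_k)/2\}.
\]
Since $t_1>0$ and the scales then grow geometrically, we reach an index $N$ with $K(t_N)=0$. The measures of Lemma \ref{lm:tails} satisfy $\nu_{t_0}=\mu$, $\nu_{t_N}=\nu$, and
\[
W_1(\nu_{t_k},\nu_{t_{k+1}})\le2K(t_k)+2K(t_{k+1})\le3K(t_k).
\]

We construct plans $\pi_k\in\Pi(\mu,\nu_{t_k})$ with $|\pi_k|_\infty\le2Qt_k$, starting from $\pi_0=(Id,Id)_\#\mu$. Given $\pi_k$, both $|\pi_k|_\infty$ and $W_\infty(\mu,\nu_{t_{k+1}})$ are at most $2t_{k+1}$. Lemma \ref{lm:correction} then provides $\pi_{k+1}$, with
\[
|\pi_{k+1}|_\infty\le2Qt_{k+1},\qquad e_{\pi_{k+1}}\le e_{\pi_k}+3QK(t_k).
\]
Let $\pi=\pi_N$. Since $e_{\pi_m}(2Qt_m)=0$, for $0\le m\le N$ we get
\begin{equation}\label{eq:scales}
e_\pi(2Qt_m)\le3Q\sum_{k=m}^{N-1}K(t_k)\le6QK(t_m).
\end{equation}

We claim that $e_\pi(2Q^2t)\le12QK(t)$ for all $t\ge0$. For $t\ge t_N$ the left side vanishes. Let $t_m\le t<t_{m+1}$. If $K(t)>K(t_m)/2$, the claim follows from \eqref{eq:scales}. Otherwise, the minimality of $t_{m+1}$ forces $t<Qt_m$, and then $t_{m+1}=Qt_m\le Qt$. In this case
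\[
e_\pi(2Q^2t)\le e_\pi(2Qt_{m+1})\le6QK(t_{m+1})\le6QK(t).
\]
As $12Q\le2Q^2$, Lemma \ref{lm:tails} shows that $\pi$ is $2Q^2$-universal.
\end{proof}

The Wasserstein distances from a universal measure obey the same interpolation rules as the $L^p$ norms.

\begin{corollary}\label{cor:interp}
Let $\mu$ be $C$-universal and $\nu\in\PP(X)$.
\begin{enumerate}
\item If $p_0,p_1\in[1,\infty]$, $\theta\in[0,1]$, and $\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}$, then
\[
W_p(\mu,\nu)\le C\,W_{p_0}(\mu,\nu)^{1-\theta}\,W_{p_1}(\mu,\nu)^\theta .
\]
\item If $1<p<\infty$, then
\[
C^{-p}W_p^p(\mu,\nu)\le p(p-1)\int_0^\infty t^{p-2}K(t)\dd t\le W_p^p(\mu,\nu).
\]
\item Let $Y$ be a compact metric space, $\sigma\in\PP(Y)$, and $L_1,L_\infty>0$. Let $T:\PP(Y)\to\PP(X)$ be any map that is $L_1$-Lipschitz for $W_1$ and satisfies $W_\infty(\mu,T\tau)\le L_\infty W_\infty(\sigma,\tau)$ for all $\tau$. Then, for $1<p<\infty$,
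\[
W_p(\mu,T\tau)\le2C\,L_1^{1/p}L_\infty^{1-1/p}\,W_p(\sigma,\tau).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement is H\"older's inequality for a universal plan. The second follows from Lemma \ref{lm:tails} and the identity $s^p=p(p-1)\int_0^\infty t^{p-2}(s-t)_+\dd t$. Its upper bound holds for any two measures.

For the third, take $\tau_t$ from Lemma \ref{lm:tails} for the pair $(\sigma,\tau)$. Since $W_\infty(\mu,T\tau_t)\le2L_\infty t$, gluing gives
\[
K_{\mu,T\tau}(2L_\infty t)\le W_1(T\tau_t,T\tau)\le2L_1K_{\sigma,\tau}(t).
\]
A universal plan between $\mu$ and $T\tau$ thus satisfies $e_\pi(2CL_\infty t)\le2CL_1K_{\sigma,\tau}(t)$. We conclude by integrating against $p(p-1)t^{p-2}\dd t$.
\end{proof}

\section{Universal Plans in the Discrete and Continuous Settings}

We verify the criterion in three settings.

\begin{enumerate}
\item[(a)] \emph{Quotients of normal Cayley graphs.} Let $\Gamma$ be a finite group, with the word distance of a symmetric generating set that is invariant under conjugation. Let $H$ be any group of isometries of $\Gamma$, possibly trivial. The space $X=\Gamma/H$ is the set of orbits, with the least distance between representatives, and $\mu_0$ is the image of the uniform measure.
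\item[(b)] \emph{Non-negative Ricci curvature.} The space $(X,d,\mu_0)$ is non-branching, $\mu_0\in\PP(X)$ has full support, and the condition $CD(0,N)$ holds for some $1<N<\infty$ (see \cite[Chapters 29--30]{Vil}).
\item[(c)] \emph{Doubling and Poincar\'e.} The measure $\mu_0\in\PP(X)$ is doubling, i.e., $0<\mu_0(2B)\le C_D\mu_0(B)$ for all closed balls $B$. Moreover, for all closed balls $B$ of radius $r$ and all Lipschitz functions $u$,
\begin{equation}\label{eq:PI}
\int_B|u-u_B|\dd\mu_0\le C_P\,r\int_{\lambda B}\Lip u\dd\mu_0 .
\end{equation}
Here $u_B$ is the mean of $u$ on $B$, and $\Lip u(x)=\limsup_{y\to x}|u(y)-u(x)|/d(x,y)$.
\end{enumerate}

\begin{theorem}\label{thm:classes}
Let $(X,d,\mu_0)$ be as in (a), (b), or (c), and let $\mu\in\PP(X)$ satisfy $\mu_0/b\le\mu\le b\mu_0$. Then $\mu$ is $C$-universal. In cases (a) and (b), the constant $C$ depends only on $b$. In case (c), it depends only on $b$, $C_D$, $C_P$, and $\lambda$.
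\end{theorem}

\begin{example}
Case (a) contains every Cayley graph of a finite abelian group, and the symmetric group with the transposition distance. It contains the grid $\{0,\dots,m-1\}^n$ with the $\ell^1$ distance, which is the quotient of $\mathbb Z_{2m}^n$ by the reflections $x_i\mapsto-1-x_i$.

Now take $\mathbb Z_q^n$ with the Hamming distance, split the symbols of each coordinate into blocks, and let $H$ permute the symbols within each block. The quotients are all the product measures with positive rational weights. Any product measure with positive weights is within a factor $2$ of one of these. Hence all finitely supported product measures are universal for the Hamming distance, with one absolute constant.

Case (b) contains the compact connected Riemannian manifolds with non-negative Ricci curvature and, by \cite{Deng}, all compact $RCD(0,N)$ spaces. Case (c) contains the closures of bounded Lipschitz domains of $\erre^n$ and the compact connected Riemannian and sub-Riemannian manifolds; see \cite{HK,HKST}.
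\end{example}

The three proofs go through a coarse form of Lusin's approximation by Lipschitz functions.

\begin{definition}
A measure $\mu$ has the \emph{Lusin property} with constant $A\ge1$ if the following holds. For every $t>0$ with $t\ge\inf_{x\ne y}d(x,y)$ and every $f\in C(X)$, there is a Borel set $E$ such that
\[
\mu(E)\le A\,\frac{D_t(f)}t\qquad\text{and}\qquad|f(x)-f(y)|\le A\big(t+d(x,y)\big)\quad\text{for all }x,y\notin E .
\]
\end{definition}

\begin{lemma}\label{lm:lusin}
If $\mu$ has the Lusin property with constant $A$, then condition (iv) of Theorem \ref{thm:structure} holds with $R=17A^2$.
\end{lemma}

\begin{proof}
Let $\nu$ and $t$ be as in (iv), and take $\gamma\in\Pi(\mu,\nu)$ with $|\gamma|_\infty\le t$. If $t<\inf_{x\ne y}d(x,y)$, then $\nu=\mu$ and we are done. Otherwise, given $f\in C(X)$ and the corresponding set $E$, define
\[
g(x)=\inf_{z\notin E}\big(f(z)+A\,d(x,z)\big),
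\]
or $g=0$ if $E=X$. The function $g$ is $A$-Lipschitz, and $h=f-g$ takes values in $[0,At]$ outside $E$. Write $h=h_1+h_2$ with $h_1=\min\{h_+,At\}$. Then
\[
\int(g+h_1)\dd(\nu-\mu)\le A\big(W_1(\mu,\nu)+t\|\mu-\nu\|\big).
\]
The function $h_2$ vanishes outside $E$, and for $d(x,y)\le t$ it satisfies
\[
h_2(y)-h_2(x)\le\big(h(y)-h(x)\big)_+\le\big(f(y)-f(x)-d(x,y)\big)_++(1+A)t .
\]
We have $\gamma/2\in\FF_t$ and $\gamma(\{x\in E\text{ or }y\in E\})\le3\mu(E)$. By \eqref{eq:basic},
\[
\int h_2\dd(\nu-\mu)\le2D_t(f)+3(1+A)t\,\mu(E)\le8A^2D_t(f).
\]
The conclusion follows from Lemma \ref{lm:flow}.
\end{proof}

In the discrete case we use an order-preserving projection that commutes with translations, in the spirit of Crandall and Tartar \cite{CT}.

\begin{lemma}\label{lm:group}
In case (a), $\mu_0$ has the Lusin property with $A=4$.
\end{lemma}

\begin{proof}
Let $t\ge1$ and $k=\lfloor t\rfloor\ge t/2$. We regard $f$ as an $H$-invariant function on $\Gamma$. This does not increase $D_t(f)$, because the quotient map is $1$-Lipschitz and measure preserving. It is therefore enough to find an $H$-invariant set $E\subset\Gamma$. Below, integrals are taken with respect to the uniform probability on $\Gamma$.

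By linear programming duality, there is $G\ge0$ with $\int G\le D_t(f)$ and
\begin{equation}\label{eq:G}
f(y)-f(x)\le k+G(x)+G(y)\qquad\text{whenever }d(x,y)\le k .
\end{equation}
Averaging over $H$, we may assume that $G$ is $H$-invariant. Let $P$ be the nearest point projection of $L^2(\Gamma)$ onto the closed convex set
\[
\mathcal L=\big\{g:\ g(y)-g(x)\le2\big(k+d(x,y)\big)\text{ for all }x,y\big\}.
\]
The map $P$ commutes with isometries and with the addition of constants, and $\int Pu=\int u$. It also preserves the order. Indeed, $\mathcal L$ is stable under maxima and minima. Given $u\le v$, test the variational inequalities for $Pu$ and $Pv$ with $\min\{Pu,Pv\}$ and $\max\{Pu,Pv\}$, respectively. Writing $w=(Pu-Pv)_+$, their sum reads $\int(v-u)w+\int w^2\le0$, so $w=0$.

Set $g^\pm=P(f\pm G)$ and $E=\{g^+-g^-\ge k\}$. The set $E$ is $H$-invariant. Since $g^+\ge g^-$ and $\int(g^+-g^-)=2\int G$, its measure is at most $4D_t(f)/t$.

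If $a\in\Gamma$ has length at most $k$, then \eqref{eq:G} gives $(f-G)(xa)\le(f+G)(x)+k$ for all $x$. The map $x\mapsto xa$ is an isometry, because the generating set is invariant under conjugation. Applying $P$, we find
\begin{equation}\label{eq:gpm}
g^-(z)\le g^+(x)+k\qquad\text{whenever }d(x,z)\le k .
\end{equation}

Suppose that $g^-(x)>(f-G)(x)$. Then the value $g^-(x)$ cannot be lowered within $\mathcal L$, so there is $y$ with $g^-(y)-g^-(x)=2(k+d(x,y))$. Let $z=y$ if $d(x,y)\le k$. Otherwise, let $z$ be the point at distance $k$ from $x$ on a shortest path to $y$. In both cases $g^-(z)\ge g^-(x)+2k$, and \eqref{eq:gpm} shows that $x\in E$. Symmetrically, if $g^+(x)<(f+G)(x)$, there is $z$ with $d(x,z)\le k$ and $g^+(z)\le g^+(x)-2k$, and again $x\in E$.

Outside $E$ we therefore have $g^-\le f\le g^+<g^-+k$. Since $g^-\in\mathcal L$, we get $|f(x)-f(y)|\le3k+2d(x,y)$ for $x,y\notin E$.
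\end{proof}

For case (b) we use the following result of \cite{ACMCS} (Theorem 1.1 there, with the pointwise form of the curvature condition). Let $p>1$, and let $\varrho_0\mu_0$ and $\varrho_1\mu_0$ be probability measures. There is a random constant speed geodesic $\omega:[0,1]\to X$ whose endpoints form a $W_p$-optimal plan between them, such that each $\omega(s)$ has a density $\varrho_s$ and, almost surely,
\begin{equation}\label{eq:CD}
\varrho_s(\omega(s))^{-1/N}\ge(1-s)\varrho_0(\omega(0))^{-1/N}+s\,\varrho_1(\omega(1))^{-1/N}.
\end{equation}
Density bounds along geodesics were used to prove Poincar\'e inequalities in \cite{LV,Raj}, and dimension-free Lusin approximations were obtained through the heat flow in \cite{ABT}. Here we apply \eqref{eq:CD} to an optimal partial transport \cite{CM} between points at which $f$ violates the Lipschitz condition. This is a continuous analogue of the matchings of violated pairs used in property testing \cite{CS}.

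\begin{lemma}\label{lm:ricci}
In case (b), $\mu_0$ has the Lusin property with $A=4$.
\end{lemma}

\begin{proof}
Set $w(x,y)=f(y)-f(x)-2(t+d(x,y))$. Let $\rho$ maximize $\int w\dd\rho$ among the non-negative measures on $X\times X$ with both marginals at most $\mu_0$. Denote its marginals by $\rho_0,\rho_1$ and its mass by $m$, and define
\[
E=X\setminus\big(\spt(\mu_0-\rho_0)\cap\spt(\mu_0-\rho_1)\big).
\]
Then $\mu_0(E)\le2m$. Suppose that $w(x,y)>0$ for some $x,y\notin E$. Then $w>0$ on a neighbourhood $O\times O'$ of $(x,y)$, and adding $(\mu_0-\rho_0)|_O\otimes(\mu_0-\rho_1)|_{O'}$ to $\rho$ gives a better competitor. Hence $|f(x)-f(y)|\le2(t+d(x,y))$ outside $E$. It remains to prove that $m\le2D_t(f)/t$, and we may assume $m>0$.

Apply \eqref{eq:CD} to $\rho_0/m$ and $\rho_1/m$. It gives $\varrho_s\le1/m$ for every $s$. The space of geodesics is compact, and $d^p\to d$ uniformly as $p\downarrow1$. Passing to a weak limit and multiplying by $m$, we obtain a measure $\Lambda$ of mass $m$ on geodesics with two properties:
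\begin{itemize}
\item its image under $\omega\mapsto\omega(s)$ is at most $\mu_0$, for every $s$;
\item its endpoints form an optimal plan between $\rho_0$ and $\rho_1$ for the cost $d$.
\end{itemize}
This plan is again a maximizer of $\int w$. It is thus concentrated on $\{w\ge0\}$, since otherwise its restriction to that set would be better.

For a geodesic $\omega$ of length $\ell>0$ and $\theta\in[0,1]$, let $n=\lceil\ell/t\rceil$ and consider the points
\[
\omega(0),\ \omega\Big(\frac\theta n\Big),\ \omega\Big(\frac{\theta+1}n\Big),\ \dots,\ \omega\Big(\frac{\theta+n-1}n\Big),\ \omega(1).
\]
Give mass $1/n$ to each pair of consecutive points, and integrate with respect to ${\rm d}\theta\dd\Lambda(\omega)$. The resulting measure $\kappa$ is concentrated on $\{d\le t\}$. The interior points contribute at most $\mu_0$ to each marginal, since their times are uniformly distributed on $[0,1]$. The endpoints also contribute at most $\mu_0$. Hence $\kappa/2\in\FF_t$. Summing along each geodesic and using $w\ge0$, we conclude that
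\[
2D_t(f)\ge\int\frac{f(\omega(1))-f(\omega(0))-\ell}{n}\dd\Lambda\ge\int\frac{2t+\ell}n\dd\Lambda\ge tm .\qedhere
\]
\end{proof}

Case (c) follows from the classical maximal function argument. We use two standard facts \cite{HK,HKST}. The Hardy--Littlewood operator $\mathcal M$ of a doubling measure is of weak type $(1,1)$. Under \eqref{eq:PI}, every Lipschitz $u$ satisfies
\begin{equation}\label{eq:Haj}
|u(x)-u(y)|\le c\,d(x,y)\big(\mathcal M(\Lip u)(x)+\mathcal M(\Lip u)(y)\big)\qquad\text{for all }x,y .
\end{equation}
Here and in the next proof, $c$ denotes constants that depend only on $C_D,C_P,\lambda$.

\begin{lemma}\label{lm:PI}
In case (c), $\mu_0$ has the Lusin property with $A=A(C_D,C_P,\lambda)$.
\end{lemma}

\begin{proof}
Let $G(x)$ be the mean of $(|f-f(x)|-t)_+$ over $B(x,t)$. By doubling, the measure
\[
\frac{\mathbf 1_{\{d(x,y)\le t\}}}{\mu_0(B(x,t))}\dd\mu_0(x)\dd\mu_0(y)
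\]
belongs to $C_D\FF_t$, so \eqref{eq:basic} gives $\int G\dd\mu_0\le2C_DD_t(f)$.

Take a maximal $t/4$-separated set $\{x_i\}$ and let $B_i=B(x_i,t/4)$. Let $\varphi_i$ be a $(c/t)$-Lipschitz partition of unity with $\varphi_i=0$ outside $2B_i$, and set $u=\sum_if_{B_i}\varphi_i$. Near a point $x$, only the indices with $d(x,x_i)\le3t/4$ contribute. There are at most $c$ of them. For each of them $B_i\subset B(x,t)\subset7B_i$, so that $|f_{B_i}-f(x)|\le t+cG(x)$. It follows that
\[
|u-f|\le t+cG,\qquad\Lip u\le c\,(1+G/t).
\]
The set $E=\{G>t\}\cup\{\mathcal MG>t\}$ has measure at most $cD_t(f)/t$. Outside $E$ we have $|u-f|\le ct$, and $u$ is $c$-Lipschitz there by \eqref{eq:Haj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
By Lemmas \ref{lm:group}, \ref{lm:ricci}, and \ref{lm:PI}, $\mu_0$ has the Lusin property with some constant $A$. The functional $D_t$ of $\mu_0$ is at most $b$ times that of $\mu$, and $\mu(E)\le b\mu_0(E)$. Hence $\mu$ has the Lusin property with constant $b^2A$. We conclude by Lemma \ref{lm:lusin} and Theorem \ref{thm:structure}.
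\end{proof}

\section{A Characterization of the Poincar\'e Inequality}

Universality alone cannot imply \eqref{eq:PI}, because every measure on a segment is $1$-universal. On a segment, mass has no way to go around a bottleneck. After adding one direction, the Poincar\'e inequality becomes necessary.

\begin{theorem}\label{thm:converse}
Let $\mu$ be a doubling probability measure on a compact geodesic space $X$. Let $\mathcal U$ be the uniform probability on $I=[0,{\rm diam}\,X]$, and endow $X\times I$ with the maximum of the two distances. Then $\mu\otimes\mathcal U$ is universal if and only if $\mu$ satisfies the Poincar\'e inequality \eqref{eq:PI}. The constants depend only on each other and on $C_D$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:PI}. The balls of $X\times I$ are products of balls, so $\mu\otimes\mathcal U$ is doubling. It also satisfies \eqref{eq:PI}: it suffices to average
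\[
|u(x,z)-u(x',z')|\le|u(x,z)-u(x',z)|+|u(x',z)-u(x',z')|
\]
over a ball and to use the Poincar\'e inequality in each factor. By Theorem \ref{thm:classes}, $\mu\otimes\mathcal U$ is universal.

Conversely, assume that $\mu\otimes\mathcal U$ is universal. By Remark \ref{rmk:inv}, we may take ${\rm diam}\,X=1$ and $I=[0,6]$. Condition (iii) of Theorem \ref{thm:structure} holds on $X\times I$ with some constant $A$. Below, $c$ denotes constants that depend only on $A$ and $C_D$.

\emph{Step 1.} Let $B=B(x_0,r)$ with $r\le2$, and let $u:X\to[0,1]$ be Lipschitz. We claim that
\begin{equation}\label{eq:step1}
\inf_v\int_B|u-v|\dd\mu\le18A^2r\int_{3B}\Lip u\dd\mu,
\end{equation}
where $v$ ranges over the $(2A/r)$-Lipschitz functions on $X$. Define
\[
\psi(x,z)=\big(3r-\max\{d(x,x_0),z\}\big)_+,\qquad F(x,z)=u(x)\psi(x,z).
\]
Then $\Lip F\le1+\psi\Lip u$. Let $L_s(q)$ be the supremum of the difference quotients of $F$ between $q$ and the other points at distance less than $2s$ from $q$. The functions $L_s$ are bounded and decrease to $\Lip F$ as $s\downarrow0$. Since $D_s(F)\le s\int(L_s-1)_+\dd(\mu\otimes\mathcal U)$, we get
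\begin{equation}\label{eq:limsup}
\limsup_{s\downarrow0}\frac{D_s(F)}s\le\int\psi\Lip u\dd(\mu\otimes\mathcal U)\le\frac32r^2\int_{3B}\Lip u\dd\mu .
\end{equation}

For an integer $n\ge1$ let $t=r/n$. Let $g$ be given by (iii) for $F$ and $t$, and let $h=F-g$. The vertical shift by $t$ defines an element of $\FF_t$, so by \eqref{eq:basic}
\[
\int_X\int_0^{6-t}|h(x,z+t)-h(x,z)|\dd z\dd\mu\le12V_t(h)\le12AD_{At}(F).
\]
The function
\[
v(x)=\frac1{r^2}\int_r^{2r}\big(g(x,z)-g(x,z+r)\big)\dd z
\]
is $(2A/r)$-Lipschitz. For $x\in B$ and $z\in[r,2r]$ we have $F(x,z)-F(x,z+r)=ru(x)$. Splitting the shift by $r$ into $n$ shifts by $t$, we obtain
\[
\int_B|u-v|\dd\mu\le\frac1{r^2}\int_B\int_r^{2r}|h(x,z)-h(x,z+r)|\dd z\dd\mu\le\frac{12A^2}r\cdot\frac{D_{At}(F)}{At}.
\]
Letting $n\to\infty$ and using \eqref{eq:limsup} proves \eqref{eq:step1}.

\emph{Step 2.} Set $\theta=1/(2C_D^2)$. We call a ball $B$ \emph{balanced} for a Borel set $S$ if both $B\cap S$ and $B\setminus S$ have measure at least $\theta\mu(B)$. We claim that, if $B=B(x_0,r)$ is balanced, every $(2A/r)$-Lipschitz $v$ satisfies
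\begin{equation}\label{eq:step2}
\mu(B)\le c\int_B|\mathbf 1_S-v|\dd\mu .
\end{equation}
The ball $B$ is connected. If $v$ omits the value $1/2$ on $B$, then $|\mathbf 1_S-v|\ge1/2$ on $B\cap S$ or on $B\setminus S$, and \eqref{eq:step2} follows. If $v(x_1)=1/2$ for some $x_1\in B$, then $|\mathbf 1_S-v|\ge1/4$ on $B\cap B(x_1,r/(8A))$. This set contains a ball of radius $r/(16A)$, centred on a geodesic from $x_1$ to $x_0$. By doubling, \eqref{eq:step2} holds in this case too.

\emph{Step 3.} We finish with the covering argument of the boxing inequality \cite{KKST}. Let $u$ be any Lipschitz function on $X$, and let $B_0$ be a ball of radius $r_0$. We may assume that $r_0\le1$ and that $0$ is a median of $u$ on $B_0$. For $s>0$ and $j\ge1$, set
\[
S=\{u>s\},\qquad u_j=\min\{j(u-s)_+,1\},\qquad \ell_{s,j}=j\,\mathbf 1_{\{s\le u\le s+1/j\}}\Lip u .
\]
Then $u_j\to\mathbf 1_S$ in $L^1(\mu)$ and $\Lip u_j\le\ell_{s,j}$. By \eqref{eq:step1} and \eqref{eq:step2}, every ball $B$ of radius at most $2r_0$ that is balanced for $S$ satisfies
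\begin{equation}\label{eq:step3}
\mu(B)\le c\,r_0\liminf_{j\to\infty}\int_{3B}\ell_{s,j}\dd\mu .
\end{equation}

Let $x\in S\cap B_0$. Since $B_0\subset B(x,2r_0)\subset3B_0$, the complement of $S$ fills at least a fraction $\theta$ of $B(x,2r_0)$. Since $S$ is open, there is a smallest radius $r_x\in\{2r_0,r_0,r_0/2,\dots\}$ with this property. The set $S$ fills at least half of $B(x,r_x/2)$, so $B(x,r_x)$ is balanced.

By the $5r$-covering lemma, there is a disjoint countable family of balls $B(x,3r_x)$ whose fivefold dilations cover $S\cap B_0$. All these balls lie in $7B_0$. Summing \eqref{eq:step3} and using doubling, we find
\[
\mu(\{u>s\}\cap B_0)\le c\,r_0\liminf_{j\to\infty}\int_{7B_0}\ell_{s,j}\dd\mu .
\]
Since $\int_0^\infty\ell_{s,j}\dd s\le\Lip u$, Fatou's lemma gives
\[
\int_{B_0}u_+\dd\mu\le c\,r_0\int_{7B_0}\Lip u\dd\mu .
\]
The same bound holds for $-u$. As $\int_{B_0}|u-u_{B_0}|\dd\mu\le2\int_{B_0}|u|\dd\mu$, this proves \eqref{eq:PI} with $\lambda=7$.
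\end{proof}

\begin{remark}
The lower bound on the density in Theorem \ref{thm:classes} cannot be dropped, even in the plane. For every $a>0$, the measure $|x|^a\dd x$ on $[-1,1]$ is doubling. It violates \eqref{eq:PI}, as the functions $\min\{jx_+,1\}$ show. By Theorem \ref{thm:converse}, the probability measure on $[-1,1]\times[0,2]$ with density proportional to $|x_1|^a$ is not universal, however small $a$ is. For $a=0$ it is universal.
\end{remark}

\end{document}
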